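\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}

\title{A Short Regret Analysis for Multi-Player Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-Passing RUCB lets players on a graph learn together from pairwise comparisons, with no leader. Raveh, Honda and Sugiyama (2025) bounded its group regret through a chain of high-probability estimates. We give a short, self-contained proof built on one random variable: the last round in which some player's confidence bound underestimates the Condorcet Winner. On each sample path the regret is at most an affine function of this round, and one moment computation controls its mean. A greedy count takes the place of the clique covering, which also improves the leading factor from the clique covering number to the independence number. Along the way, we correct an inverted factor in the additive constant of the published statement.
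\end{abstract}

\section{INTRODUCTION}

In a multi-armed bandit (MAB) problem \citep{auer}, a learner must find the best of $K$ arms while paying for every poor choice. In the dueling version \citep{yue}, it selects two arms and sees only which one wins. A standard method for this feedback is the Relative Upper Confidence Bound (RUCB) algorithm \citep{zoghi}. In the cooperative version of MAB, $M$ players face the same arms and exchange observations over a graph \citep{kolla,dubey,madhushani}.

\citet{raveh} combined the two settings, motivated by the distributed collection of human preferences. Their main technical result, Theorem~5.2, concerns Message-Passing RUCB (MP-RUCB), in which players share both outcomes and candidates for the Condorcet Winner (CW). It exhibits two gains from cooperation. The logarithmic regret is paid once per clique, and the main cost of identifying the CW is divided by the size of a player's clique. The proof fixes a failure probability $\delta$, derives a burn-in time using the Lambert function, obtains a regret bound for each $\delta$ through four lemmas, and integrates the resulting quantiles.

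We let the sample path determine the burn-in time. Let $L$ be the last round in which an upper confidence bound for the CW is too low. Everything after round $L$ can be analyzed by counting, and the only probabilistic task left is to bound $\E L$. Our contributions are as follows:
\begin{itemize}
\item We prove the regret bound for MP-RUCB from two short lemmas. The only outside tools are Hoeffding's lemma and Jensen's inequality.
\item We obtain a stronger bound, with the independence number in the leading term and a wider range for the exploration parameter.
\item We show that the published constant contains an inverted factor, which makes the statement false for $1.4<\alpha<24/17$. We prove a corrected statement for all $\alpha>1.4$, and the statement exactly as printed for $\alpha\geq1.48$.
\end{itemize}

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:alg} recalls the algorithm and its published bound. Section~\ref{sec:path} presents our analysis, and Section~\ref{sec:end} closes with an open question. Appendix~\ref{app:related} identifies the ideas we borrow, and Appendix~\ref{app:proofs} contains the complete proofs.

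\section{PROBLEM FORMULATION}
\label{sec:problem}

There are $K\geq2$ arms and $M$ players. In round $t=1,2,\ldots$, each player $m$ draws a pair $(i_m(t),j_m(t))\in[K]^2$. Given the past and the pairs drawn, the outcomes are independent, and $i$ beats $j$ with probability $q_{ij}=1-q_{ji}$. Arm $1$ is the CW, so $\Delta_{1j}:=q_{1j}-1/2$ is positive for $j>1$. We write $\Delta_{1\max}:=\max_j\Delta_{1j}$. The group regret is
\[
\R(T):=\sum_{m=1}^M\sum_{t=1}^T\frac{\Delta_{1i_m(t)}+\Delta_{1j_m(t)}}{2}.
\]

The players are the vertices of a connected undirected graph $\G$ with distance $d$, and $\gamma\geq0$ is an integer communication range. A draw made by $v$ in round $s$, together with its outcome, \emph{reaches} $m$ at the start of round $s+\max\{1,d(v,m)\}$ if $d(v,m)\leq\gamma$, and never otherwise. This is the timing in Section~2 and Appendix~E of \citet{raveh}. Among the draws that have reached $m$ by the start of round $t$, let $N^m_{ij}(t)$ count the comparisons of $i$ and $j$ in either order, and let $w^m_{ij}(t)$ count those won by $i$.

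For an integer $0\leq\gamma'\leq\gamma$, the graph $\G_{\gamma'}$ joins distinct players at distance at most $\gamma'$, and $\Gamma(m,\gamma')$ is the size of its largest clique containing $m$. Let $b$ be one plus the maximum degree of $\G_\gamma$. We denote the clique covering number of $\G_\gamma$ by $\chi(\G_\gamma)$ and its independence number by $\beta(\G_\gamma)$. An independent set meets each clique at most once, so $\beta(\G_\gamma)\leq\chi(\G_\gamma)$. Logarithms are natural.

\section{MESSAGE-PASSING RUCB}
\label{sec:alg}

MP-RUCB \citep[Algorithm~2]{raveh} has an exploration parameter $\alpha$. Each player keeps a candidate set $\B$, initially empty. In round $t$, player $m$ acts as follows, where we omit the indices $m$ and $t$.
\begin{enumerate}
\item Set $u_{ii}=1/2$. For $i\neq j$, set $u_{ij}=w_{ij}/N_{ij}+\sqrt{\alpha\log t/N_{ij}}$, or $u_{ij}=2$ if $N_{ij}=0$. Let $\C=\{i:u_{ij}\geq1/2\text{ for all }j\}$. Let $\B_{\rm rec}$ consist of the arms $i$ for which a draw $(i,i)$ has just reached the player.
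\item Replace $\B$ by $\B\cap\C$. If $|\C|=1$, set $\B=\C$. If $\B_{\rm rec}\cap\C\neq\emptyset$, let $\B$ consist of one random element of this intersection.
\item Pick the first arm $i$ at random from the first nonempty set among $\B$, $\C$ and $[K]$. Pick the second arm $j$ to maximize $u_{ji}$, preferring $j\neq i$ in a tie.
\end{enumerate}
Our proofs apply whether or not a player counts its own draws in $\B_{\rm rec}$. The rules do not involve $T$, so we let the algorithm run forever.

To state the known bound, for $i\neq j$ let $\overline\Delta_{ij}:=\min\{\Delta_{1k}:k\in\{i,j\}\setminus\{1\}\}$ and $D_{ij}:=4\alpha/\overline\Delta_{ij}^2$. Put $\D:=\sum_{i<j}D_{ij}$ and
\[
H:=\Delta_{1\max}\sum_{m=1}^M\min_{\gamma'\leq\gamma}\left(K^2(\gamma'+2)+\frac{2\D}{\Gamma(m,\gamma')}\log2\D\right)+K(3\gamma+2)M\Delta_{1\max}.
\]
Finally, let $p:=1.7\alpha-1.4$ and $\Lambda:=4MK^2(3+2\log b)$. Theorem~5.2 of \citet{raveh} asserts that, for $\alpha>1.4$ and all $T$,
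\begin{equation}
\label{eq:source}
\E\R(T)\leq\sum_{j>1}\frac{2\alpha\chi(\G_\gamma)}{\Delta_{1j}}\log T+H+2\kappa\Lambda^{1/p}M\Delta_{1\max},
\end{equation}
with $\kappa=(p-1)/p$. In their notation, $\tilde C=\kappa\Lambda^{1/p}$, and $\hat C$ is the sum of the last two terms.

\paragraph{The Factor $\kappa$}
This factor arises at the end of the proof of their Theorem~E.5 as $\int_0^1\delta^{-1/p}\,d\delta$. The integral equals $p/(p-1)$ when $p>1$ and diverges otherwise. Their argument therefore gives \eqref{eq:source} with $\kappa=p/(p-1)$, for $\alpha>24/17\approx1.412$.

Some correction is necessary. If $1.4<\alpha<24/17$, the printed $\kappa$ is negative. Fix the preferences, $\gamma$ and $T$, and let $M$ grow. The last term of \eqref{eq:source} is then at most $-cM^{1+1/p}$ for some $c>0$, and the others are $O(M)$, so the bound becomes negative.

\section{A PATHWISE APPROACH}
\label{sec:path}

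Assume from now on that $\alpha\geq4/3$, and define
\[
L:=\sup\{t:\ u^m_{1j}(t)<q_{1j}\text{ for some }m\in[M],\ j>1\},\qquad \sup\emptyset:=0.
\]
Only the $K-1$ confidence bounds of the CW enter this definition. Our first lemma contains all the probability in the analysis.

\begin{lemma}
\label{lem:moment}
Let $r:=15\alpha/8-3/2\geq1$ and $A:=2M(K-1)(3+\log b)$. Then $\E[L^r]\leq A$. In particular, $L$ is almost surely finite and $\E L\leq A^{1/r}$.
\end{lemma}

The second lemma limits exploration after round $L$. For $S\subseteq[M]$, let $n_{ij}(S,t)$ count the draws of $(i,j)$ or $(j,i)$ made by players of $S$ in rounds $L<s\leq t$. Let $\beta_{\gamma'}(S)$ be the largest number of players in $S$ whose pairwise distances all exceed $\gamma'$.

\begin{lemma}
\label{lem:count}
After round $L$, no player draws $(i,i)$ with $i\neq1$. Moreover, for all $S\subseteq[M]$, $\gamma'\leq\gamma$, $i\neq j$ and $t\geq1$,
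\[
n_{ij}(S,t)\leq\beta_{\gamma'}(S)\,D_{ij}\log t+(\gamma'+1)|S|.
\]
\end{lemma}

Because $S$ is arbitrary, this lemma applies both to one clique and to the entire network. These two applications give the regret bound.

\begin{theorem}
\label{thm:main}
Let $\alpha\geq4/3$. Almost surely, MP-RUCB satisfies, for all $T\geq1$,
\[
\R(T)\leq\sum_{j>1}\frac{2\alpha\beta(\G_\gamma)}{\Delta_{1j}}\log T+H+\frac54\,L\,M\Delta_{1\max}.
\]
Consequently, $\E\R(T)$ obeys the same bound with $A^{1/r}$ in place of $L$.
\end{theorem}

\paragraph{Proof Outline}
Wrong recommendations expire about $\gamma$ rounds after $L$. From then on, one draw of $(1,1)$ in a clique makes all its members keep the CW as their first arm. Lemma~\ref{lem:count}, applied to the clique, shows that such a draw comes soon. The remaining regret is due to pairs $(1,j)$, which Lemma~\ref{lem:count} counts over the entire network. The details are in Appendix~\ref{app:proofs}.

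\medskip
The bound of \citet{raveh} follows by comparing constants.

\begin{corollary}
\label{cor:source}
Inequality \eqref{eq:source} holds for all $T\geq1$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\alpha>1.4$ and $\kappa=1$. In particular, it holds with $\kappa=p/(p-1)$ for every $\alpha>24/17$.
\item $\alpha\geq1.48$ and $\kappa=(p-1)/p$, the printed value.
\end{enumerate}
\end{corollary}

Part (a) contains the corrected theorem in full. For $24/17\leq\alpha<1.48$ we neither prove nor refute the version with the inverted factor, which the original argument does not establish either.

\begin{remark}
A high-probability bound needs no separate analysis. By Lemma~\ref{lem:moment} and Markov's inequality, with probability at least $1-\delta$ we may replace $L$ by $(A/\delta)^{1/r}$ in Theorem~\ref{thm:main}, simultaneously for all $T$.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}
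\label{sec:end}

The regret bound for MP-RUCB follows from a moment estimate for the last failure of optimism and a deterministic count of comparisons. This route is shorter than the original one and gives a stronger leading term. Our additive term is still superlinear in $M$, because every player is charged for the latest failure anywhere in the graph. It would be interesting to know how much of this cost a local version of $L$ can remove.

\appendix

\section{RELATED WORK}
\label{app:related}

The closest work is Appendix~E of \citet{raveh}, the only earlier analysis of MP-RUCB known to us. It extends the single-player analysis of \citet{zoghi}, and we retain two ideas from these papers. The first is that a pair is drawn only while its confidence interval is wide. The second is that a pigeonhole argument forces a draw of $(1,1)$, after which the candidate stays correct. Both originate with \citet{zoghi}, and their use with cliques and recommendations is due to \citet{raveh}. The table shows what replaces each step of the latter proof. \citet{howson} also treat cooperative dueling bandits, but for a different algorithm that needs a leader.

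\begin{center}
\small
\begin{tabular}{@{}p{0.53\textwidth}p{0.41\textwidth}@{}}
\toprule
\citet{raveh} & This paper\\
\midrule
Two-sided concentration for all pairs (Lemma~E.1) & The pointwise bound \eqref{eq:indicator}, for the CW only\\
Burn-in time via the Lambert function (Lemma~E.2) and quantile integration (Theorem~E.5(b)) & The single sum \eqref{eq:moment}\\
Four-case clique count (Lemma~E.3) and summation over a clique covering (Theorem~E.5(a)) & Two cases and a greedy deletion\\
Implicitly defined identification time (Lemma~E.4) & The inequality $\log x\leq x/e$\\
\bottomrule
\end{tabular}
\end{center}

Splitting the regret at a random time is an established technique. A time after which the best arm's index stays high appears in the analysis of KL-UCB \citep[Lemma~10.7]{lattimore}, and random stabilization times are central to gossiping bandits \citep{chawla,newton}. The geometric grid in the proof of Lemma~\ref{lem:moment} is a compact form of the peeling method \citep{garivier}, which \citet{madhushani} and \citet{raveh} also use.

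Independence numbers are likewise familiar in this area, and building an independent set greedily is standard. They appear in adversarial cooperation \citep{cesa}, in a leader-based algorithm of \citet{dubey}, and in UCB with feedback graphs \citep{lykouris}. For UCB with immediate sharing, \citet{kolla} bound the regret through a combinatorial program, a result that \citet{madhushani} describe in terms of the independence number. We are not aware of an earlier bound of this kind for MP-RUCB.

\section{PATHWISE APPROACH PROOFS}
\label{app:proofs}

We use Hoeffding's lemma \citep{hoeffding}: if $Y\in[0,1]$ has mean $q$, then $\E e^{\lambda(q-Y)}\leq e^{\lambda^2/8}$ for every real $\lambda$.

\subsection{Proof for Lemma~\ref{lem:moment}}

\begin{proof}
No confidence bound fails in round $1$, when all counts are zero. Fix $m$, $j>1$ and $t\geq2$, and write
\[
N:=N^m_{1j}(t),\qquad Z:=q_{1j}N-w^m_{1j}(t),\qquad X_\lambda:=\exp(\lambda Z-\lambda^2N/8).
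\]
Each draw counted in $N$ contributes a factor $e^{\lambda(q_{1j}-Y)-\lambda^2/8}$ to $X_\lambda$, where $Y$ indicates a win for arm $1$. Reveal the outcomes of all players in the order in which they were drawn, breaking ties by player index. Delays are deterministic, so whether a draw is counted is settled before its outcome is revealed. Hoeffding's lemma and iterated conditioning give $\E X_\lambda\leq1$ for every fixed $\lambda$.

Put $\lambda_k:=3\sqrt{\alpha e^{-k}\log t}$ for integers $k\geq0$. Suppose that $u^m_{1j}(t)<q_{1j}$. Then $1\leq N\leq bt$ and $Z>\sqrt{\alpha N\log t}$. For $k=\lfloor\log N\rfloor$, the number $y:=3\sqrt{Ne^{-k}}$ lies in $[3,5]$, and hence
\[
\log X_{\lambda_k}\geq\Big(y-\frac{y^2}{8}\Big)\alpha\log t=\frac{15+(y-3)(5-y)}{8}\,\alpha\log t\geq\frac{15\alpha}{8}\log t.
\]
Thus, on every sample path,
\begin{equation}
\label{eq:indicator}
\mathbf 1\{u^m_{1j}(t)<q_{1j}\}\leq t^{-15\alpha/8}\sum_{0\leq k\leq\log(bt)}X_{\lambda_k}.
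\end{equation}
By the definition of $L$, we have $L^r\leq\sum_{m}\sum_{j>1}\sum_{t\geq2}t^r\,\mathbf 1\{u^m_{1j}(t)<q_{1j}\}$. Taking expectations,
\begin{equation}
\label{eq:moment}
\E[L^r]\leq M(K-1)\sum_{t\geq2}\frac{1+\log(bt)}{t^{3/2}}\leq M(K-1)\int_1^\infty\frac{1+\log(bx)}{x^{3/2}}\,dx=A,
\end{equation}
since the integrand is decreasing. Jensen's inequality gives $\E L\leq A^{1/r}$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:count}}

\begin{proof}
Suppose that player $v$ draws $(i,j)\neq(1,1)$ in a round $s>L$. Then $1\in\C$, so the first arm is taken from $\C$.
\begin{itemize}
\item If $i\neq1$, then $u_{ij}\geq1/2$ and $u_{ji}\geq u_{1i}\geq1/2+\Delta_{1i}$. In particular, $j\neq i$.
\item If $i=1$, then $u_{ij}\geq1/2+\Delta_{1j}$ and $u_{ji}\geq u_{11}=1/2$.
\end{itemize}
This proves the first claim, and shows that $u_{ij}+u_{ji}-1\geq\overline\Delta_{ij}$. The left side equals $2\sqrt{\alpha\log s/N^v_{ij}(s)}$ unless the count is zero. Either way,
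\begin{equation}
\label{eq:width}
N^v_{ij}(s)\leq D_{ij}\log s.
\end{equation}

We prove the second claim by induction on $|S|$. It is trivial if $n_{ij}(S,t)=0$. Otherwise, take a latest draw counted by $n_{ij}(S,t)$, made by $v$ in round $s$, and let $S':=\{m\in S:d(v,m)\leq\gamma'\}$. Every counted draw by a player of $S'$ either has reached $v$ by the start of round $s$, or was made in one of the rounds $s-\gamma',\ldots,s$. By \eqref{eq:width},
\[
n_{ij}(S',t)\leq D_{ij}\log t+(\gamma'+1)|S'|.
\]
All players of $S\setminus S'$ are farther than $\gamma'$ from $v$, so $\beta_{\gamma'}(S\setminus S')\leq\beta_{\gamma'}(S)-1$. Adding the induction hypothesis for $S\setminus S'$ completes the proof.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

\begin{proof}
Fix a sample path with $L<\infty$, a player $m$ and $\gamma'\leq\gamma$. Let $S$ be a clique of $\G_{\gamma'}$ that contains $m$ and has size $\Gamma:=\Gamma(m,\gamma')$.

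We claim that if some $v\in S$ draws $(1,1)$ in a round $s>L+\gamma$, then the first arm of $m$ is $1$ from round $s+\gamma'$ on. Every draw that reaches $m$ after round $s$ was made after round $L$. In all rounds after $s$, player $m$ therefore has $1\in\C$ and, by Lemma~\ref{lem:count}, $\B_{\rm rec}\subseteq\{1\}$. So Step~2 preserves $\B=\{1\}$ in these rounds. If $v\neq m$, the recommendation from $v$ sets $\B=\{1\}$ in round $s+d(v,m)$. If $v=m$, the tie rule gives $u_{j1}<1/2$ for all $j>1$ in round $s$, so already $\B=\C=\{1\}$. The claim follows.

Let $\tau_m$ be the last round up to $T$ in which the first arm of $m$ is not $1$, with $\tau_m=0$ if there is none. Suppose that $\tau_m\geq1$. By the claim and Lemma~\ref{lem:count}, every draw by $S$ in rounds $L+\gamma<s\leq\tau_m-\gamma'$ involves two distinct arms. Summing the bound of Lemma~\ref{lem:count} over $i<j$, with $\beta_{\gamma'}(S)=1$, gives
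\[
\Gamma\,(\tau_m-\gamma'-L-\gamma)\leq\D\log\tau_m+\binom K2(\gamma'+1)\Gamma.
\]
The inequality $\log x\leq x/e$ at $x=\tau_m/(2\D)$ gives $\D\log\tau_m\leq\D\log2\D+\tau_m/5$. Dividing by $\Gamma\geq1$ and using $\binom K2+1\leq K^2/2$, we obtain
\begin{equation}
\label{eq:tau}
\tau_m\leq\frac54\left(L+\gamma+\frac{K^2(\gamma'+1)}{2}+\frac{\D}{\Gamma(m,\gamma')}\log2\D\right).
\end{equation}
Since $\D>1$, the right side is at least $L$. It therefore bounds $\max\{\tau_m,L\}$, also when $\tau_m=0$.

Charge $\Delta_{1\max}$ for each of the first $\max\{\tau_m,L\}$ rounds of player $m$. Every other draw up to round $T$ is a pair $(1,j)$ made after round $L$, and costs $\Delta_{1j}/2$. Lemma~\ref{lem:count} with $S=[M]$ and $\gamma'=\gamma$ yields
\[
\R(T)\leq\Delta_{1\max}\sum_{m=1}^M\max\{\tau_m,L\}+\sum_{j>1}\frac{\Delta_{1j}}{2}\left(\frac{4\alpha\beta(\G_\gamma)}{\Delta_{1j}^2}\log T+(\gamma+1)M\right).
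\]
Insert \eqref{eq:tau} with the best $\gamma'$ for each player, and use $5\gamma/4+(K-1)(\gamma+1)/2\leq K(3\gamma+2)$. This proves the pathwise bound. The bound in expectation follows from Lemma~\ref{lem:moment}.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:source}}

\begin{proof}
For $\alpha>1.4$ we have $r>p>0$. Since $K^2\geq4(K-1)$, we also have $1\leq A\leq\Lambda/8$. Hence $A^{1/r}\leq(\Lambda/8)^{1/p}$. As $\beta(\G_\gamma)\leq\chi(\G_\gamma)$, Theorem~\ref{thm:main} implies \eqref{eq:source} whenever
\[
\kappa\geq\frac58\cdot8^{-1/p}.
\]
This proves (a). For (b), note that $\alpha\geq1.48$ gives $1/p\leq0.9$. The inequality $1-x\geq\frac58\cdot8^{-x}$ holds at $x=0$, and it holds at $x=0.9$ because $8^{0.9}>6.25$. Its right side is convex, so it holds at $x=1/p$ as well.
\end{proof}

\end{document}
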